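# The Cost of Minimizing an Objective Function That Contains a Hidden Norm

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper concerns the problem

$$\text{(PC)}\qquad \text{minimize}\quad F(x)=f(x)+\|r(x)\|,\qquad x\in R^n,$$

in which $f:R^n\to R$ and $r:R^n\to R^m$ are differentiable, $\|\cdot\|$ is any norm on $R^m$, and $F$ is convex. When $r$ is affine we call it problem (PL). Watson [15] characterized the solutions of such problems and constructed their duals. We ask how many evaluations are needed to solve them when the structure is hidden. An *evaluation* at $x$ returns $F(x)$ and one arbitrary subgradient of $F$. There is no separate access to $f$, $r$ or the norm.

Write $|\cdot|$ for the Euclidean norm, $\|\cdot\|^*$ for the dual of $\|\cdot\|$, $d(x)$ for the gradient of $f$, and $A(x)$ for the Jacobian of $r$. We make two standing assumptions:

- each function $f+v^Tr$ with $\|v\|^*\le1$ has an $L$-Lipschitz gradient;
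- $F$ has a minimizer $x^*$ with $|x^*|\le R$.

An *$\varepsilon$-solution* is a point at which $F\le F(x^*)+\varepsilon$. Put $\kappa=LR^2/\varepsilon$ and

$$D(x)=\{A(x)^Tv:\|v\|^*\le1\}.$$

For (PL) this is a fixed set $D$, the one that appears in the constraints of Watson's dual problem (DL). We show that its Kolmogorov widths govern the cost. For a bounded set $E\subset R^n$ and $\theta>0$, let

$$w_j(E)=\inf_{\dim W\le j}\ \sup_{s\in E}\operatorname{dist}(s,W),\qquad S(E,\theta)=\sum_{j\ge0}\ln^+\frac{w_j(E)}{\theta},$$

where $W$ ranges over linear subspaces. Define $N_D(\varepsilon)$ as the least integer $N\ge1$ such that

$$S\big(D,\varepsilon\sqrt N/R\big)\le N.\tag{1.1}$$

Our main result is that one deterministic method, told only $R$ and $\varepsilon$, finds an $\varepsilon$-solution of every problem (PL) within

$$O\big(\sqrt\kappa+N_D(\varepsilon)\big)\tag{1.2}$$

evaluations. In particular, if $|A^Tv|\le G$ whenever $\|v\|^*\le1$, then

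$$O\Big(\sqrt\kappa+m\ln\big(3+GR/(\varepsilon\sqrt m)\big)\Big)\tag{1.3}$$

evaluations suffice, whatever $n$ may be. Thus the cost of smooth minimization and the cost of cutting planes in $m$ dimensions merely add, although the relevant subspace is unknown.

Conversely, fix any compact convex symmetric set $D$, and take the worst case over all problems (PL) whose set lies in $D$, in sufficiently large dimension. Then (1.2) is optimal to within a factor $O(\ln 2N_D)$, even among randomized methods that know $D$. It is optimal to within an absolute constant when $D$ is an ellipsoid, and so it is sharp for every sequence of widths.

For (PC), suppose that at most $k\ge1$ components of $r$ are nonaffine, and that $D(x)$ is uniformly bounded on the initial level set. We show that $m+\sqrt{k\kappa}$ evaluations suffice for every norm, apart from logarithmic factors. In the worst case over norms this many are necessary, provided the dimension and the bound on $D(x)$ are large enough.

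The classical bounds are $O(\sqrt\kappa)$ for smooth functions [12], $O(\sqrt\kappa+(GR/\varepsilon)^2)$ when a Lipschitz term is added [9], and cutting-plane bounds proportional to $n$ [11, 14]. Methods for composite functions such as those of [5] use $r$ and $A$ explicitly. Fomin and Gasnikov [6] combine acceleration with cutting planes when a low-dimensional block is given and has its own oracle. For hidden structure, Davis and Jiang [3] obtain local rates, while Zhang and Sra [17] and Lin and Zhang [10] obtain global rates for functions with finitely many smooth pieces. The worst-case bounds in the last two papers grow at least linearly with the number of pieces. That number can be $2^m$ for the $L_1$ norm, and need not be finite for the Euclidean or spectral norm. Problems in which distances and subgradients are measured in nondual $L_p$ norms are studied in [2].

Only evaluations are counted; the auxiliary convex programs in our method are assumed to be solved exactly. Constants are absolute unless otherwise stated, and we have not tried to make them small.

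## 2. Upper Bounds

Three lemmas are needed before the method can be described. The first is an approximate counterpart of [15, Lemma 2].

**Lemma 1.** *Let $g\in\partial F(x)$ and $\beta=F(y)-F(x)-g^T(y-x)$. Then*

$$\operatorname{dist}\big(g-d(y),D(y)\big)\le\sqrt{2L\beta}.$$

*Also, $F(0)-F(x^*)\le2R\,w_0(D(x^*))+LR^2/2$.*

*Proof.* Since $F$ is the maximum of the functions $f+v^Tr$ over $\|v\|^*\le1$,

$$F(y)-\beta+g^Tu\le F(y+u)\le F(y)+d(y)^Tu+\|A(y)u\|+\tfrac12L|u|^2.\tag{2.1}$$

The support function of $D(y)$ is $\|A(y)u\|$. If the distance in question is $t>0$, some unit vector $u$ therefore satisfies $(g-d(y))^Tu-\|A(y)u\|=t$. Substituting $tu/L$ in (2.1) gives $t^2\le2L\beta$.

The case $x=y=x^*$, $g=0$ shows that $-d(x^*)\in D(x^*)$. The last assertion follows from (2.1) with $y=x^*$ and $u=-x^*$. Q.E.D.

The second lemma compares volumes with widths, in the spirit of [4].

**Lemma 2.** *Let $E\subset R^n$ be compact.*

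(i) *For $s_1,\dots,s_p\in E$ and $\theta>0$,*

$$\ln\det\Big(I+\sum_is_is_i^T\Big)\le4p\theta^2+4S(E,\theta).$$

(ii) *If $w_{j-1}(E)>0$, then $E$ contains $j$ vectors, each at distance at least $w_{j-1}(E)$ from the span of the others.*

*Proof.* Let $V_j$ be the largest volume of a parallelotope spanned by $j$ vectors of $E$, with $V_0=1$.

(i) Take independent $g_1,\dots,g_j\in E$, and let $h$ be the least distance of one of them from the span of the others. The dual basis $g_i^*$ of their span satisfies $|g_i^*|\le1/h$, and $\sum g_ig_i^{*T}$ is the orthogonal projector onto that span. If $P$ is the orthogonal projector onto $W^\perp$, where $\dim W\le\lfloor j/2\rfloor$, then

$$j/2\le\operatorname{tr}\Big(P\sum_ig_ig_i^{*T}\Big)\le(j/h)\max_i|Pg_i|.$$

Hence $h\le2w_{\lfloor j/2\rfloor}(E)$, and by induction

$$V_j\le\prod_{i=1}^j2w_{\lfloor i/2\rfloor}(E)\le(2\theta)^je^{2S(E,\theta)}.$$

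The determinant is the sum of all principal minors of the Gram matrix of the $s_i$. It is therefore at most $\sum_j\binom pjV_j^2\le(1+4\theta^2)^pe^{4S(E,\theta)}$.

(ii) Take $j-1$ vectors of maximal volume and adjoin a point of $E$ farthest from their span. This gives $V_j\ge V_{j-1}w_{j-1}(E)$. Among $j$ vectors of maximal volume, each has distance at least $V_j/V_{j-1}$ from the span of the others. Q.E.D.

The third lemma is a regularized form of the method of inscribed ellipsoids [14]. Fix $\sigma>0$. For positive definite $\Sigma$, give the ellipsoid $\{c+\Sigma^{1/2}u:|u|\le1\}\subset R^\nu$ the cost

$$\Phi(c,\Sigma)=\frac{|c|^2+\operatorname{tr}\Sigma}{\sigma^2}-\nu-\ln\det\frac{\Sigma}{\sigma^2}\ \ge0.$$

For a polyhedron $Q$ with nonempty interior, let $\varphi(Q)$ be the least cost of an ellipsoid in $Q$. This is a convex program in $(c,\Sigma^{1/2})$. The minimum is attained because $\Phi$ has compact level sets. We call the center of a minimizing ellipsoid the *center of $Q$*.

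**Lemma 3.** *Let $c$ be the center of $Q\subset R^\nu$, let $g\in R^\nu$ and $\mu>0$, and put*

$$Q'=\{(\xi,t)\in Q\times R:\ g^T(\xi-c)\le\mu t\}.$$

*Then $Q'$ has nonempty interior, and $\varphi(Q')\ge\varphi(Q)+1/5$.*

*Proof.* Interior points are obtained by taking $t$ large. By scaling, assume $\sigma=1$. Fischer's determinant inequality shows that projection from $R^{\nu+1}$ to $R^\nu$ does not increase the cost. Thus $\varphi(Q\times R)=\varphi(Q)$, and this value is attained by an ellipsoid centered at $(c,0)$.

Denote that ellipsoid by $(\bar c,B^2)$, with $B$ positive definite. Write a minimizing ellipsoid for $Q'$ as $(\bar c+Bu,BC^2B)$, with $C$ positive definite. Let $J=\varphi(Q')-\varphi(Q)$, and let $\gamma$ be the least eigenvalue of $C$.

For $0\le t\le1$ put $C_t=I+t(C-I)$. By convexity, the ellipsoid $(\bar c+tBu,BC_t^2B)$ lies in $Q\times R$. Its cost has the form $q(t)-2\ln\det C_t$, with $q$ convex. Minimality at $t=0$ gives $q'(0)\ge2\operatorname{tr}(C-I)$, so

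$$J\ge2\operatorname{tr}(C-I)-2\ln\det C\ge2(\gamma-1-\ln\gamma).\tag{2.2}$$

The ellipsoid

$$\big(\bar c+\tfrac12Bu,\ B(C+\tfrac14uu^T)B\big)\tag{2.3}$$

also lies in $Q\times R$. Indeed, let a half-space $\{\xi:a^T(\xi-\bar c)\le b\}$ contain both minimizing ellipsoids, and put $p=Ba$. Then $b\ge|p|$ and $b-p^Tu\ge|Cp|$. Hence $b-\frac12p^Tu\ge0$ and

$$(b-\tfrac12p^Tu)^2=b(b-p^Tu)+\tfrac14(p^Tu)^2\ge p^T(C+\tfrac14uu^T)p,$$

so the half-space contains (2.3).

By the parallelogram law and the inequality $2C\preceq I+C^2$, the cost of (2.3) is at most $\varphi(Q)+J/2-\ln(1+u^TC^{-1}u/4)$. This cost is at least $\varphi(Q)$, so $J\ge2\ln(1+u^TC^{-1}u/4)$.

The new constraint passes through $\bar c$, and therefore $p^Tu+|Cp|\le0$ for some $p\ne0$. By the Cauchy–Schwarz inequality, $u^TC^{-1}u\ge|Cp|^2/(p^TCp)\ge\gamma$. If $\gamma\ge1/2$, we obtain $J\ge2\ln(9/8)>1/5$. If $\gamma<1/2$, then (2.2) gives $J>1/5$. Q.E.D.

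We now describe the method. Given parameters $N\ge1$ and $M\ge1$, set

$$\sigma=\frac{R}{768\sqrt N},\qquad a=(96\sigma)^2L=\frac{LR^2}{64N}.$$

The method maintains a point $y$, the subgradient $e$ returned there, a number $\lambda$, a positive definite matrix $H$, and a polyhedron $Q$. Initially $y=0$, $\lambda=\varepsilon/2$, $H=I$ and $Q=R^n$. Write $[g]_H=(g^TH^{-1}g)^{1/2}$, and let $z$ consist of the first $n$ coordinates of the center of $Q$. One step is as follows.

1. Put $\tau=\min(1/2,\lambda/a)$, $\delta=\tau\lambda/2$ and $\rho=6\sigma\tau$.
2. If $\rho[e]_H>2\delta$, take $x=y-\rho H^{-1}e/[e]_H$ (a *probe*). Otherwise take $x=y+\tau(z-y)$. Evaluate at $x$, obtaining $F(x)$ and $g$.
3. If $F(x)\le F(y)-\delta$, replace $(y,e,\lambda)$ by $(x,g,2\lambda)$. This is a *descent step*.
4. Otherwise this is a *null step*, and we make the following updates in order.
   - With $\beta$ as in Lemma 1, put $s=\rho(g-e)/(\beta+\delta)$ and add $ss^T$ to $H$.
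   - If $x$ was not a probe, make a *cut*: replace $Q$ by the set $Q'$ of Lemma 3, with $g$ padded by zeros and $\mu=\lambda/(4\sigma)$.
   - Replace $\lambda$ by $\max(\varepsilon/2,\,2^{-1/M}\lambda)$.

The combination of $y$ and $z$ comes from Nesterov [12], and the dilation along differences of subgradients from Shor [13]. The number $\lambda$ is a guess at $F(y)-F(x^*)$. When the guess is too large, a cut in $R^n$ might exclude $x^*$. Giving each cut a coordinate of its own, a device used for the perceptron in [7], limits the cost of such an error to a constant.

**Lemma 4.** *Suppose that $y$ is not an $\varepsilon$-solution after $n_d$ descent steps and $n_0$ null steps. Let $Y$ be the union of the sets $D(y)$ over the values taken by $y$. Put $\Delta_0=F(0)-F(x^*)$ and $q=\kappa/N+\log_2(\Delta_0/\varepsilon)$. Then, with an absolute constant $C_0$,*

$$n_d\le33q+n_0/M,\tag{2.4}$$

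$$n_0\le C_0(N+Mq)+56\,S\big(Y,\varepsilon\sqrt N/R\big).\tag{2.5}$$

*Proof.* Let $\Delta$ and $\Delta'$ be the values of $F(y)-F(x^*)$ before and after a step. Both exceed $\varepsilon$. Call a descent step *large* if $\lambda\ge\Delta/4$, and *small* otherwise. Call a null step *bad* if $\lambda>\Delta$, and let $n_b$ be the number of bad steps.

In a large step, $\delta\ge\min(\Delta/16,\Delta^2/(32a))$, so $a/\Delta-\ln\Delta$ increases by at least $1/32$. This quantity never decreases, and its total increase is at most $q$. There are thus at most $32q$ large steps.

Consider $U=\log_2(2\lambda/\Delta)$, whose initial value is $-\log_2(\Delta_0/\varepsilon)$.

- The positive part of $U$ increases by at most $\log_2(\Delta/\Delta')$ in a small step, and by at most $1+\log_2(\Delta/\Delta')$ in a large step. It does not increase in a null step, and it decreases by $1/M$ in a bad step.
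- The negative part of $U$ decreases by at least $1$ in a small step and does not increase in a large step. It increases by at most $1/M$ in a null step.

The second observation gives (2.4), and the first gives

$$n_b\le33Mq.\tag{2.6}$$

Let $\bar H$ be the final value of $H$. Every null step satisfies

$$g^T(x-y)=\beta+F(x)-F(y)>\beta-\delta.\tag{2.7}$$

For a probe we also have $e^T(x-y)<-2\delta$ and $(x-y)^TH(x-y)=\rho^2$. Thus $\rho[g-e]_H>\beta+\delta$, that is, $[s]_H>1$. The update therefore at least doubles $\det H$, and the number of null probes is at most $\log_2\det\bar H$.

Next consider a cut. Since $g^T(y-x^*)\ge\Delta-\beta$ and $\tau\le1/2$, (2.7) gives

$$g^T(z-x^*)>\Delta-\lambda/2+\beta/(2\tau).$$

Also $[e]_{\bar H}\le2\delta/\rho$ and $[s]_{\bar H}\le1$, so

$$\sigma[g]_{\bar H}\le\sigma(\beta+3\delta)/\rho=\beta/(6\tau)+\lambda/4.$$

Assign to this cut the number $t^*=4\sigma$ if the step is bad, and $t^*=0$ otherwise. The last two inequalities imply

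$$g^T(x^*-z)+\sigma[g]_{\bar H}+\sigma\mu\le\lambda-\Delta\le\mu t^*.$$

Consequently the final polyhedron contains the ellipsoid with center $(x^*,t_1^*,t_2^*,\dots)$ and matrix $\sigma^2\operatorname{diag}(\bar H^{-1},I)$. Because $\bar H\succeq I$, its cost is at most $R^2/\sigma^2+16n_b+\ln\det\bar H$. By Lemma 3, the number of cuts is at most five times this cost. Adding the null probes, we get

$$n_0\le5R^2/\sigma^2+80n_b+7\ln\det\bar H.\tag{2.8}$$

It remains to bound the determinant. Lemma 1, applied to both $g$ and $e$, places $g-e$ within $\sqrt{2L\beta}$ of $2D(y)$. Moreover,

$$\frac{2\rho}{\beta+\delta}\le\frac{48\sigma}{\varepsilon}=\frac{R}{16\varepsilon\sqrt N},\qquad\frac{\rho\sqrt{2L\beta}}{\beta+\delta}\le\rho\sqrt{\frac L{2\delta}}\le6\sigma\sqrt{\frac La}=\frac1{16}.$$

The set $E$ of all the vectors $s$ therefore satisfies

$$8w_j(E)\le\max\big\{1,\ R\,w_j(Y)/(\varepsilon\sqrt N)\big\}.$$

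Lemma 2(i) with $\theta=1/8$ yields $\ln\det\bar H\le n_0/16+4S(Y,\varepsilon\sqrt N/R)$. Inserting this and (2.6) in (2.8) proves (2.5). Q.E.D.

For a compact convex set $D=-D$, let $\mathrm{PL}(D)$ be the class of problems (PL) that satisfy the standing assumptions and have $A^Tv\in D$ whenever $\|v\|^*\le1$. Both $m$ and the norm may vary within this class.

**Theorem 1.** *There is a deterministic method, depending only on $R$ and $\varepsilon$, with the following property. For every $L$, every $D$ and every problem in $\mathrm{PL}(D)$, the best point among its first $O(\sqrt\kappa+N_D(\varepsilon))$ evaluations is an $\varepsilon$-solution.*

*Proof.* Run the method above with $M=1$ and with $\varepsilon N^2/R^2$ in place of $L$. Suppose $N\ge\max(\sqrt\kappa,N_D(\varepsilon))$. Then this is a valid Lipschitz constant, and (1.1) holds by monotonicity.

In particular $Rw_0(D)/\varepsilon\le\sqrt N\exp N$, so Lemma 1 gives $\Delta_0/\varepsilon\le2\sqrt N\exp N+N^2/2$. Thus $q=O(N)$ in Lemma 4. Since $Y\subset D$, an $\varepsilon$-solution is reached within $C_1N$ evaluations, where $C_1$ is an absolute integer constant.

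Now make such a run, of length $C_1N$, for each of $N=1,2,4,\dots$. Summing the lengths gives the result. Q.E.D.

*Examples.* Let $D=\{A^Tv:\|v\|^*\le1\}$, and suppose $w_0(D)\le G$.

(a) We always have $N_D\le\lceil(GR/\varepsilon)^2\rceil$, which recovers the bound of [9] quoted above.

(b) Since $w_j(D)=0$ for $j\ge m$, (1.1) holds with $N=m\lceil\ln(3+GR/(\varepsilon\sqrt m))\rceil$. This proves (1.3).

(c) If $w_j(D)\le G(j+1)^{-\alpha}$ with $\alpha>0$, then $S(D,\theta)\le\alpha(G/\theta)^{1/\alpha}$. Hence $N_D=O(1+(GR/\varepsilon)^{2/(2\alpha+1)})$, with a constant depending on $\alpha$. For $\alpha\ge3/2$ the whole problem is solved at the smooth rate $\varepsilon^{-1/2}$.

(d) In Chebyshev approximation, let the rows of $A$ be values of a curve $p:[0,1]\to R^n$ with $|p|\le G$ and $|p''|\le G$. Piecewise linear interpolation gives $w_j(D)=O(G(j+1)^{-2})$. Thus $O(1+\sqrt\kappa+(GR/\varepsilon)^{2/5})$ evaluations suffice, regardless of the numbers of points and unknowns.

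For nonlinear $r$, the set $D(y)$ may move at every descent step, and we use the parameter $M$ to make these steps rare. For $1\le k\le m$, let $\mathrm{PC}(m,k,G)$ be the class of problems (PC), with any norm on $R^m$, that satisfy the standing assumptions and the following two conditions:

- at most $k$ components of $r$ are nonaffine;
- $w_0(D(x))\le G$ whenever $F(x)\le F(0)$.

**Theorem 2.** *Let $\Lambda=\ln(3+\kappa+GR/\varepsilon)$. A deterministic method depending only on $k,G,L,R,\varepsilon$ finds an $\varepsilon$-solution of every problem in $\mathrm{PC}(m,k,G)$ within*

$$O\big(\sqrt{k\kappa\Lambda}+m\Lambda+k\Lambda^2\big)$$

*evaluations.*

*Proof.* Take $M=112k\Lambda$ and $N=1+\sqrt{k\kappa\Lambda}$. The set $Y$ in Lemma 4 has radius at most $G$ and spans at most $m+kn_d$ dimensions. Hence, by (2.4),

$$56\,S(Y,\varepsilon\sqrt N/R)\le56(m+kn_d)\Lambda\le56m\Lambda+17Mq+n_0/2.$$

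Now (2.4) and (2.5) give $n_0+n_d=O(N+m\Lambda+Mq)$. Lemma 1 gives $q\le\kappa/N+O(\Lambda)$, and the bound follows. Q.E.D.

*Remark.* The functions $f+v^Tr$ need not be convex. Theorem 2 therefore applies even when, as in the example of [15, Section 3], the dual with the simple constraint $\|v\|^*\le1$ is invalid.

*Remark.* Smooth concave constraints $c(x)\ge0$ can be included. Suppose the constrained problem has a solution with Lagrange multipliers at most $P-1$. Then $F+(P-1)\sum(-c_i)^+$ is nowhere below the optimal value. An $\varepsilon$-solution for

$$F+P\sum_i(-c_i)^+=\Big(f-\frac P2\sum_ic_i\Big)+\Big(\|r\|+\frac P2\|c\|_1\Big)$$

thus has objective error and total constraint violation at most $\varepsilon$. The right side again has the form (PC), so the theorems apply with the constants of this representation. Affine constraints preserve the form (PL).

## 3. Lower Bounds

In this section a method may be randomized, and may know the class of problems. It *solves the class with $T$ evaluations* if, for every problem in the class and every rule for choosing subgradients, it makes at most $T$ evaluations and outputs an $\varepsilon$-solution with probability at least $1/2$.

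The first construction adapts the nested functions of [11] and the disclosure argument of [1].

**Lemma 5.** *Let $g_1,\dots,g_j\in D$, and let $h_i$ be the distance of $g_i$ from the span of the others. Let $n_i\ge1$ be integers such that $2\varepsilon16^{n_i}\le Rh_i/\sqrt j$. If a method solves $\mathrm{PL}(D)$ with $T$ evaluations, then*

$$T+1\ge\tfrac15\sum_in_i.$$

*Only problems with $f=0$ and $m=j+1$ are needed.*

*Proof.* For each $i$, and for $1\le l\le n_i$, take independent uniform signs $\xi_{il}$. Suppressing the index $i$ except in $n_i$, put

$$v_l=2\varepsilon16^{n_i}8^{-l},\qquad c_l=\sum_{p=1}^l\xi_pv_p,\qquad b_l=-\frac14\sum_{p=l}^{n_i-1}2^{-p}v_p,$$

$$P_l(t)=2^{-l}|t-c_l|+b_l,\qquad U_l(t)=2^{-l}(|t-c_{l-1}|+v_l)+b_l.$$

Then $P_l\le U_l$. Given $t$ and $c_{l-1}$, we can designate a value of $\xi_l$ for which equality holds. Furthermore,

$$U_{l+1}(t)\le2^{-l}\big(\tfrac12|t-c_{l-1}|+\tfrac{13}{16}v_l\big)+b_l<U_l(t),\qquad U_{n_i}(t)\ge2\varepsilon.\tag{3.1}$$

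Since $|c_{n_i}-c_l|\le v_l/7$, every $P_l$ is nonpositive at $c_{n_i}$. Also $P_{n_i}\ge0$ everywhere.

Fix $B>\max|b_{il}|$. Define $r(x)=(g_1^Tx,\dots,g_j^Tx,1)$, and give $R^{j+1}$ the norm

$$\|(t,s)\|=\max_{i,l}\big\{2^{-l}|t_i-c_{il}s|+(B+b_{il})|s|\big\}.$$

Then $F(x)=\|r(x)\|=B+\max_{i,l}P_{il}(g_i^Tx)$. Since $\|Au\|\le\max_i|g_i^Tu|$, we have $A^Tv\in D$ for $\|v\|^*\le1$.

The minimum value $B$ is attained at $x^*=\sum_ic_{in_i}g_i^*$, where $g_i^*$ is the dual basis. The coefficients are independent with mean zero, and $|g_i^*|=1/h_i$. Thus the expectation of $|x^*|^2$ is at most $R^2/63$, and the problem belongs to $\mathrm{PL}(D)$ with probability at least $62/63$.

Let the returned subgradient be $2^{-l}\operatorname{sgn}(g_i^Tx-c_{il})g_i$, for the lexicographically first maximal term $(i,l)$. At each trial point $x$, including the output, disclose signs as follows.

For each $i$ with signs still undisclosed, let $l$ be its first undisclosed index and compute $U_{il}(g_i^Tx)$. Choose the first $i$ for which this number is greatest, and disclose $\xi_{il}$. Stop if the sign has its designated value. Otherwise repeat, as long as signs remain.

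Suppose that the process stops at a designated value. By (3.1), each term involving an undisclosed sign is either smaller than $P_{il}(g_i^Tx)$, or equal to it and later in the ordering. The answer is therefore determined by the disclosed signs. Moreover $F(x)\ge B+2\varepsilon$.

It follows that undisclosed signs remain independent and uniform. Each disclosure stops the process with probability $1/2$, so at most $2(T+1)$ signs are disclosed on average. The output can be an $\varepsilon$-solution only if all signs have been disclosed. Markov's inequality gives $31/63\le2(T+1)/\sum n_i$, which proves the lemma. Q.E.D.

The second construction is of a familiar type. It combines smoothing, as in [8], with random orthogonal directions, as in [16].

**Lemma 6.** *Let $\kappa\ge100k$, and let $n$ be sufficiently large in terms of $k$ and $\kappa$. Solving $\mathrm{PC}(k,k,LR)$ requires at least $\sqrt{k\kappa}/20$ evaluations. Only problems with $f=0$, the maximum norm, and nonnegative convex components $r_j$ are needed.*

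*Proof.* Put

$$\ell=\Big\lfloor\tfrac1{10}\sqrt{\kappa/k}\Big\rfloor,\qquad h=\frac R{2\sqrt{k\ell}},\qquad\gamma=\frac{Lh}{16\ell},\qquad b_i=h\Big(2-\frac i\ell\Big).$$

Let $u_{ji}$, for $j\le k$ and $i\le\ell$, be a uniformly random orthonormal system. For $1\le p\le\ell$ define

$$\psi_j^p(x)=\gamma\max\Big\{2|x|-2R,\ \max_{i\le p}|b_i-u_{ji}^Tx|\Big\},\qquad r_j^p(x)=\min_\xi\big\{\psi_j^p(\xi)+\tfrac12L|\xi-x|^2\big\}.$$

The function $r_j^p$ is convex and nonnegative. Its gradient is $L(x-\xi)$, where $\xi$ is the minimizer, and this gradient is $L$-Lipschitz. Since $\psi_j^p$ is $2\gamma$-Lipschitz, the gradient has length at most $2\gamma\le LR$. Thus $|\xi-x|\le h/(8\ell)$, and also $r_j^p\ge\psi_j^p-\gamma h/8$.

Take $r_j=r_j^\ell$. Then $F=\max_jr_j$ vanishes at $\sum b_iu_{ji}$, a point of length at most $R$. The problem therefore belongs to the class.

Say that $x$ *misses* $u$ if $|x|\ge5R$ or $|u^Tx|\le h/(8\ell)$. We use two facts.

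(a) If $x$ misses $u_{ji}$ for all $i\ge p$, then $\psi_j^p=\psi_j^\ell$ within distance $h/(8\ell)$ of $x$. Indeed, the terms with $i>p$ are dominated there by the radial term if $|x|\ge5R$, and by the term $i=p$ otherwise. Hence $r_j^p$ and $r_j$ have the same value and gradient at $x$.

(b) If $x$ misses some $u_{j\ell}$, then $F(x)\ge3\gamma h/4=3LR^2/(256k\ell^2)>\varepsilon$.

Let an evaluation return the value and gradient of the first maximal component, and suppose $T<k\ell$. Fix the method's random choices. For each word $(j_1,\dots,j_T)\in\{1,\dots,k\}^T$, consider an artificial run whose $s$th answer is computed from $r_{j_s}^p$, where $p$ counts the occurrences of $j_s$ among the first $s$ letters. The method may be extended arbitrarily to inconsistent answers.

Each point of such a run, including its output, depends only on the vectors used in earlier answers. Given these, any unused vector is uniform on the unit sphere of a subspace of dimension at least $n-k\ell$. By Chebyshev's inequality, the point fails to miss that vector with probability at most $1600R^2\ell^2/(h^2(n-k\ell))$. The number of words does not depend on $n$. So for large $n$, with probability greater than $1/2$, every point of every artificial run misses all vectors unused before it.

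On this event, (a) and induction show that the true run coincides with the artificial run for its own word of maximal components. Some letter occurs fewer than $\ell$ times in that word, so the output fails by (b). Averaging over the random choices, the method fails on some fixed problem with probability greater than $1/2$. Thus $T\ge k\ell\ge\sqrt{k\kappa}/20$. Q.E.D.

We can now show that Theorem 1 is essentially best possible for each individual set $D$. We regard $D$ as lying in every larger space $R^n$, which does not alter its widths.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $D=-D$ be compact and convex, and let $n$ be sufficiently large. Any method that solves $\mathrm{PL}(D)$ with $T$ evaluations satisfies*

$$T+1\ge c\Big(\sqrt\kappa+\frac{N_D(\varepsilon)}{\ln(2N_D(\varepsilon))}\Big).$$

*If $D$ is an ellipsoid, possibly degenerate, then $T+1\ge c(\sqrt\kappa+N_D(\varepsilon))$.*

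*Proof.* It suffices to obtain the two terms separately. The first is trivial if $\kappa<100$. Otherwise it follows from Lemma 6 with $k=1$, on taking the single component as $f$ and setting $r=0$.

For the second term, (1.1) gives

$$N_D(32\varepsilon)\le N_D(\varepsilon)\le1024\,N_D(32\varepsilon).$$

We may therefore assume that $N=N_D(32\varepsilon)-1$ is positive, and prove the bound in terms of $N$. Put

$$\alpha_i=\ln^+\frac{R\,w_{i-1}(D)}{32\varepsilon\sqrt N},\qquad n_i=\lceil\alpha_i/\ln16\rceil\qquad(i\ge1).$$

These sequences are nonincreasing, and $\sum\alpha_i>N$ by the choice of $N$. Either $n_N\ge1$, or all nonzero $\alpha_i$ have $i<N$. In both cases

$$\sum_{i=1}^Nn_i\ge N/3.\tag{3.2}$$

Also $2\varepsilon16^{n_i}\le Rw_{i-1}(D)/\sqrt N$ whenever $n_i\ge1$.

If $D$ is an ellipsoid, its $i$th semiaxis has length $w_{i-1}(D)$. Apply Lemma 5 to the semiaxes with $i\le N$ and $n_i\ge1$. By (3.2), $T+1\ge N/15$.

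For general $D$, (3.2) provides an index $j\le N$ with $jn_j\ge N/(3(1+\ln N))$. Apply Lemma 5 to the $j$ vectors of Lemma 2(ii), assigning the integer $n_j$ to each of them. This gives $T+1\ge N/(15(1+\ln N))$. Q.E.D.

**Theorem 4.** *Let $G\ge\max(LR,\,32\varepsilon\sqrt m/R)$, and let $n$ be sufficiently large. Any method that solves $\mathrm{PC}(m,k,G)$ with $T$ evaluations satisfies*

$$T+1\ge c\,(m+\sqrt{k\kappa}),$$

*where $c>0$ is absolute.*

*Proof.* For $m\ge2$, apply Lemma 5 to $m-1$ orthogonal vectors of length $G$, with every $n_i=1$ and with $D$ the ball of radius $G$. This supplies the term $m$, which is trivial when $m=1$.

If $\kappa<100k$, then $\sqrt{k\kappa}<10m$ and there is nothing more to prove. Otherwise apply Lemma 6, padding $r$ with zeros. Q.E.D.

We have not determined whether the logarithm in Theorem 3 can be removed for every $D$, nor the exact logarithmic factors between Theorems 2 and 4.
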